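\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\rank}{\mathrm{rank}}

\title{Unconditional Privacy-Memory Trade-offs\\ in Private Repetition and Metaselection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private repetition turns an $\eps$-differentially private algorithm that succeeds with probability $\beta$ into a $c\eps$-differentially private algorithm that fails with probability $\gamma$. Talwar showed that this takes $\gamma^{-\Omega(1/c)}$ calls when the algorithm is available only as an oracle. We prove lower bounds on memory that need no oracle and no hardness assumption, and that have the exact exponent.

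Fix $\eps\le1$ and $c>2$. For $\beta\le\frac12$ and small $\gamma$, we construct a train-then-validate task on bit streams that are read in a fixed order. Its base algorithm uses one pass and $\polylog(1/\beta\gamma)$ bits. Every $c\eps$-private algorithm that boosts it, using $p$ passes, $S$ bits and unlimited time, has $pS=\Omega(\beta^{-1}\gamma^{-1/(c-2)})$. Known random stopping algorithms match this up to polylogarithmic factors. For $c=2$ and fixed $\beta$, the worst-case memory overhead is $2^{\Theta(1/\gamma)}$. For $c<2$ it is unbounded, already at a small constant $\gamma$. If the target quality is public and $c\ge2$, the exponent is $1/c$.
\end{abstract}

\section{Introduction}

Streaming algorithms are usually analyzed at a constant success probability, because confidence is cheap. If one copy finds a good solution with probability $\beta$, then the best of $\beta^{-1}\ln\frac1\gamma$ parallel copies is good except with probability $\gamma$. The case $\beta=\frac12$ is \emph{repetition}. The case $\beta=\frac1{2K}$ covers \emph{metaselection} and hyperparameter tuning, where each copy tries a random one of $K$ settings.

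Under differential privacy (DP), taking the best of a fixed number of copies can multiply the privacy cost by that number. Liu and Talwar~\cite{LT19} showed that a random number of copies costs only a factor of $3$. Later work~\cite{PS22,CLNSS23} allows any factor $c>2$, with about $\beta^{-1}\gamma^{-1/(c-2)}$ copies. Talwar~\cite{Tal24} proved that a polynomial dependence on $1/\gamma$ is necessary for oracle algorithms, which must make $\Omega(\gamma^{-1/(40c)})$ calls.

This leaves two questions. The first is whether the cost is real. A designer who wants higher confidence has the code of the base algorithm. She can compute its output probabilities, share work among its copies, or solve the problem in some other way, and an oracle bound constrains none of this. The second is whether random stopping is the best method. At $c=3$, for example, the exponents above are $1$ and $1/120$.

We answer both questions for memory. Our tasks have the usual form of a model selection pipeline. The first part of the stream is training data, from which a private trainer draws a candidate. The second part is validation data, which gives each candidate a quality of sensitivity one. Each individual contributes one bit.

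\begin{theorem*}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:regimes}]
Fix $\eps\in(0,1]$ and $c>2$. Let $\beta\le\frac12$, let $\gamma$ be small enough, and let $\tau\le\poly(1/\beta\gamma)$ be a tolerance. There is an explicit task in which $\eps$-DP training and validation of one candidate take one pass and $\polylog(1/\beta\gamma)$ bits, and for which the following holds. Suppose that $\A$ is any algorithm with these properties:
\begin{description}
\item[Privacy:] $\A$ is $c\eps$-DP.
\item[Utility:] On every input and for every $m$, if the trainer reaches quality $m$ with probability at least $\beta$, then $\A$ reaches quality $m-\tau$ with probability at least $1-\gamma$.
\item[Memory:] $\A$ makes $p$ passes over the stream, in the given order, and keeps $S$ bits.
\end{description}
Then $pS=\Omega(\beta^{-1}\gamma^{-1/(c-2)})$.
\end{theorem*}

The algorithm may be tailored to the task and may take unlimited time. The bound also holds for $(c\eps,\delta)$-DP algorithms when $\delta$ is below a suitable power of $\gamma$. Table~\ref{tab:results} shows the whole trade-off.

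\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Privacy overhead & Target $m$ & Worst-case memory overhead\\
\hline
$c\ge2$ & public & $\widetilde\Theta(\beta^{-1}\gamma^{-1/c})$\\
$c>2$ & unknown & $\widetilde\Theta(\beta^{-1}\gamma^{-1/(c-2)})$\\
$c=2$ & unknown & $2^{\Theta(1/\gamma)}$, for fixed $\beta$\\
$1\le c<2$ & unknown & unbounded\\
\hline
\end{tabular}
\caption{The factor by which boosting increases one-pass memory under pure DP, for fixed $\eps\le1$ and $c$, $\beta\le\frac12$, and small enough $\gamma$. The tilde hides $\polylog(1/\beta\gamma)$ factors. The first three rows use the tolerance of Theorem~\ref{thm:upper}, and the last holds for every fixed tolerance. The lower bounds are our contribution.}
\label{tab:results}
\end{table}

\paragraph{Where the exponent comes from:}
The argument of~\cite{Tal24} uses two inputs at distance about $(\ln T)/\eps$. On the first, $T$ trials are too few to find a good candidate. On the second, a good candidate is required. Group privacy then forces a failure probability of about $T^{-c}$ on the second. We arrange for the second input to be equally close to $T^2$ inputs of the first kind, which lead to different bad outputs. Their contributions add up to $T^{2-c}$.

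Two obstacles arise when nothing about the trainer is hidden. First, an algorithm can look for bad outputs that those $T^2$ inputs have in common. We prevent this with chains of affine subspaces. Whichever level of a chain the algorithm draws from, that level can be resampled while the others stay fixed. Second, these chains have their own neighbor relation, and we need a trainer that is private on all bit strings. The extension lemma of Borgs, Chayes, Smith and Zadik~\cite{BCSZ18} doubles $\eps$, which would change the exponent, and it does not control memory. Lemma~\ref{lem:embed} realizes any graph with long enough edges on bit strings, with no loss in $\eps$ and with a short linear sketch.

\paragraph{Other Related Work:}
Private repetition goes back to Gupta et al.~\cite{GLMRT10}. Liu and Talwar~\cite{LT19} gave a packing argument showing that selection from private candidates must lose a factor of two in privacy. Our factor $T^2$ builds on that idea. Chaturvedi, Henzinger and Upadhyay~\cite{CHU26} proved a lower bound with exponent $1/c$ on the number of samples needed for black-box private testing. Georgiev and Hopkins~\cite{GH22} observed that private algorithms with very small failure probability are robust to corruptions, and derived conditional time lower bounds from this.

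Dinur, Stemmer, Woodruff and Zhou~\cite{DSWZ23} separated private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi~\cite{ELM26} did so unconditionally for user-level privacy. In our tasks, privacy alone and high confidence alone each need little memory. Only their combination is expensive.

\paragraph{Scope:}
The hard tasks are built for the proof, and the order of the stream matters. With an unknown target and $c>2$, the stream has length quasi-polynomial in $1/\beta\gamma$. With a public target, its length is nearly linear in the lower bound.

\section{Preliminaries}

Datasets are bit strings of a fixed length $n$, and neighbors differ in one bit. We write $\dist$ for Hamming distance.

\begin{definition}[\cite{DMNS06}]
An algorithm $\A$ is $(\eps,\delta)$-DP if $\Pr[\A(d)\in B]\le e^\eps\Pr[\A(d')\in B]+\delta$ for all neighbors $d,d'$ and all events $B$. If $\delta=0$ we say $\eps$-DP.
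\end{definition}

Iterating the definition gives group privacy: if $\dist(d,d')\le\ell$, then
\begin{equation}\label{eq:group}
\Pr[\A(d)\in B]\le e^{\eps\ell}\bigl(\Pr[\A(d')\in B]+\ell\delta\bigr).
\end{equation}

A streaming algorithm with $p$ passes and memory $S\ge1$ reads the dataset from left to right $p$ times and keeps $S$ bits between reads. Its updates and its output are arbitrary randomized functions, which may depend on the position and the pass. Only the output has to be private.

\begin{definition}
A \emph{task} has datasets $d=(y,z)$, a finite set $\Omega$ of candidates, and two further parts:
\begin{itemize}
\item an $\eps$-DP \emph{trainer} $\M$ that maps $y$ to $\Omega\cup\{\bot\}$;
\item a nonnegative integer \emph{quality} $Q(z,o)$, with $Q(z,\bot)=0$, that changes by at most one when a bit of $z$ changes.
\end{itemize}
The task has \emph{memory $s$} if candidates and qualities fit in $s$ bits, and if $\M(y)$, and $Q(z,o)$ for any given $o$, can each be computed in one pass with memory $s$.
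\end{definition}

\begin{definition}
An algorithm $\A$ with outputs in $\Omega\cup\{\bot\}$ is a \emph{$(\beta,\gamma,\tau)$-booster} for a task if, for all $(y,z)$ and all $m$,
\[
\Pr[Q(z,\M(y))\ge m]\ge\beta\quad\Longrightarrow\quad\Pr[Q(z,\A(y,z))\ge m-\tau]\ge1-\gamma .
\]
It is a booster \emph{for the public target $m$} if this holds for that one value of $m$.
\end{definition}

A booster need not run $\M$. It is judged by the true quality of its output, and the tolerance $\tau$ leaves room for the noise in private validation.

Our lower bounds use one outside result. It is the randomized simulation theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi for the inner product gadget, which builds on work of G\"o\"os, Pitassi and Watson~\cite{GPW17}.

\begin{proposition}[\cite{CFKMP21}]\label{prop:sim}
There is an absolute constant $C_0\ge2$ such that the following holds for $N\ge2$ and $b=\lceil C_0\log_2N\rceil$. Let $\Pi$ be a deterministic protocol that exchanges at most $L$ bits between a party holding $\xi_1,\dots,\xi_N\in\F_2^b$ and a party holding $\xi'_1,\dots,\xi'_N\in\F_2^b$. Then some randomized decision tree makes at most $C_0(L/b+1)$ queries to its input $f\in\{0,1\}^N$ and, for every $f$, has output within total variation distance $\frac1{10}$ of the transcript of $\Pi$ on inputs that are uniform subject to $\langle\xi_o,\xi'_o\rangle=f_o$ for all $o$.
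\end{proposition}

\section{Main Lower Bound}

Throughout this section $\eps\in(0,1]$, $\beta\in(0,\frac12]$, $\tau\ge0$ and $c\ge1$. Put
\[
r_0=\Bigl\lceil\frac8\eps\ln\frac{10}\eps\Bigr\rceil,\qquad
\Lambda=e^{c\eps(r_0+1)},\qquad
\kappa=\frac1{3(r_0+1)\Lambda}.
\]
These depend only on $\eps$ and $c$.

\begin{theorem}\label{thm:main}
For all $\eps,\beta,\tau$ as above and every integer $H\ge1$, there is a task whose memory and $\log n$ are at most $\poly(H,\frac1\eps,\log\frac1\beta,\log(\tau+2))$ and for which the following holds. Let $\A$ be an algorithm with these properties:
\begin{description}
\item[Privacy:] $\A$ is $(c\eps,\delta)$-DP for some $c\ge1$.
\item[Utility:] $\A$ is a $(\beta,\gamma,\tau)$-booster.
\item[Memory:] $\A$ makes $p$ passes with memory $S$.
\end{description}
If $D\in\{1,\dots,H\}$ satisfies
\begin{equation}\label{eq:cond}
\gamma\sum_{j=0}^{D-1}2^{(c-2)j}+\delta D\,2^{cD}\le\kappa,
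\end{equation}
then $pS\ge 2^D/(13C_0\beta)$.
\end{theorem}

The task does not depend on $c$, $\gamma$ or $\delta$. Choosing $D$ gives three regimes.

\begin{corollary}\label{cor:regimes}
Fix $\eps$ and $c$, and let $\gamma$ be small enough in terms of them. With constants that depend on $\eps$ and $c$, the task of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item If $c>2$, $H=\lceil\frac{\log_2(1/\gamma)}{c-2}\rceil$, and $\delta$ is at most a small enough constant times $\gamma^{c/(c-2)}/\ln\frac1\gamma$, then $pS=\Omega(\beta^{-1}\gamma^{-1/(c-2)})$.
\item If $c=2$, $H=\lceil1/\gamma\rceil$ and $\delta=0$, then $pS\ge\beta^{-1}2^{\Omega(1/\gamma)}$.
\item If $c<2$ and $\delta=0$, then $pS=\Omega(2^H/\beta)$ for every $H$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, take the largest $D\le H$ with $\gamma2^{(c-2)D}\le\frac\kappa2(2^{c-2}-1)$. Then $2^D=\Theta(\gamma^{-1/(c-2)})$, and each term on the left of~\eqref{eq:cond} is at most $\kappa/2$. In the second, take $D=\lfloor\kappa/\gamma\rfloor$. In the third, $D=H$ satisfies~\eqref{eq:cond} whenever $\gamma\le\kappa(1-2^{c-2})$.
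\end{proof}

These obstructions are computational. The set $\Omega$ that we construct does not depend on $\tau$, so we may take $\tau\ge\frac2\eps\ln(|\Omega|/\gamma)$. An algorithm that stores $z$ and runs the exponential mechanism~\cite{MT07} is then an $\eps$-DP booster.

\subsection{From graphs to bit streams}

We first show that we may design the trainer on a graph of our choice. Inequalities between measures are pointwise.

\begin{definition}
An \emph{admissible graph} over $\Omega$ is a finite simple graph $G=(V,E)$ with an integer length $\ell(uv)\ge r_0$ on each edge and a nonnegative measure $\mu_v$ on $\Omega$ at each vertex. We require that $\mu_v(\Omega)\le\frac12+\frac\eps{10}$, and that $\mu_u\le e^{\eps\ell(uv)}\mu_v$ for both orientations of each edge.
\end{definition}

\begin{lemma}[Embedding]\label{lem:embed}
Let $G$ be admissible. Put $r=\max\{r_0,\lceil\eps^{-1}\ln(20|\Omega|/\eps)\rceil\}$ and $n_1=\sum_{e\in E}\ell(e)+(r+1)|V|$. There are nonempty sets $Y_v\subseteq\F_2^{n_1}$, for $v\in V$, and a trainer $\M$ such that:
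\begin{enumerate}
\item $\M$ is $\eps$-DP on all of $\F_2^{n_1}$, and uses one pass and memory $O(r\log n_1)$.
\item If $y\in Y_v$, then $\Pr[\M(y)=o]\ge\mu_v(o)$ for all $o\in\Omega$.
\item For each edge $uv$, the set $Y_v$ is a translate of $Y_u$ by a vector of weight $\ell(uv)$.
\end{enumerate}
\end{lemma}

We encode a vertex by the parity vector of a walk that ends there. This is the device behind $\mathbb Z_2$-homology covers in metric geometry~\cite{AGS12}. We then extend the measures by an exponential envelope, in the spirit of~\cite{BCSZ18}. The point is that with this encoding the envelope needs no normalization.

\begin{proof}
Form a graph $\widetilde G$ by replacing each edge $e$ with a path of $\ell(e)$ unit edges. Add a root, and join it to each $v\in V$ by a new path of $r+1$ edges. Then $\widetilde G$ is connected and has $n_1$ edges. Identify vectors in $\F_2^{n_1}$ with sets of its edges, and write $\partial J$ for the set of vertices of odd degree in $J$.

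Identify the vertices of $\widetilde G$ with distinct elements of a field of characteristic two and size $O(n_1)$. Let $\phi(a)=(1,a,\dots,a^{4r+1})$. Any $4r+2$ or fewer of these vectors are linearly independent. Define
\[
\sigma(y)=\phi(\mathrm{root})+\sum_{\{a,a'\}\in y}\bigl(\phi(a)+\phi(a')\bigr),
\qquad Y_v=\{y:\sigma(y)=\phi(v)\}.
\]
The path from the root to $v$ lies in $Y_v$. Adding the path that replaced $uv$ maps $Y_u$ onto $Y_v$. This proves the third claim.

For $o\in\Omega$, let
\[
g_y(o)=\max\Bigl\{e^{-\eps r},\ \max_{v\in V}\mu_v(o)\,e^{-\eps\,\dist(y,Y_v)}\Bigr\},
\qquad Z_y=\sum_{o\in\Omega}g_y(o).
\]
We will show that
\begin{equation}\label{eq:mass}
Z_y\le\frac12+\frac\eps5\le\frac{e^\eps}{1+e^\eps}\quad\text{for every }y.
\end{equation}
Given this, let $\M(y)$ output $o$ with probability $g_y(o)$, and $\bot$ with probability $1-Z_y$. The second claim is immediate. For neighbors $y,y'$ we have $g_y\le e^\eps g_{y'}$, and so
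\[
1-Z_{y'}\le1-e^{-\eps}Z_y\le e^\eps(1-Z_y)
\]
by~\eqref{eq:mass}. Thus $\M$ is $\eps$-DP. Since $\sigma$ is affine over $\F_2$, the distance $\dist(y,Y_v)$ depends on $y$ only through $\sigma(y)$. It suffices to maintain this sum, which has $O(r\log n_1)$ bits.

It remains to prove the first inequality of~\eqref{eq:mass}; the second holds for all $\eps\le1$. The floor $e^{-\eps r}$ contributes at most $\eps/20$ to $Z_y$. Call $v\in V$ \emph{near} if $\dist(y,Y_v)\le r$. Only near vertices can give terms above the floor, so assume that there is one.

For each near $v$, let $J_v$ be a smallest edge set with $y+J_v\in Y_v$. The set $\partial J_v\mathbin{\triangle}\{v\}$ has at most $2r+1$ elements, and their $\phi$-values sum to $\sigma(y)$. By linear independence, this set is the same for all near $v$. Call it $X$. For every near $v$ we have
\begin{equation}\label{eq:X}
\dist(y,Y_v)=|J_v|\ge(|X|-1)/2 .
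\end{equation}

We claim that at most $2|X|$ near vertices matter in the maximum. Let $v$ be near. Either $v\in X$, or $v$ has odd degree in $J_v$. In both cases $J_v$ contains a simple path, possibly of length zero, from $v$ to some $a\in X$. This path is too short to reach the root. Let $v'$ be its last vertex in $V$, and let $P$ be its part from $v$ to $v'$. Then $P$ consists of whole subdivided edges of $G$, so $\mu_v\le e^{\eps|P|}\mu_{v'}$. Also $y+(J_v\setminus P)\in Y_{v'}$, so $\dist(y,Y_{v'})\le\dist(y,Y_v)-|P|$. Hence $v'$ is near, and its term dominates that of $v$ for every $o$. Finally, $v'$ is either $a$ or an endpoint of the added path that has $a$ in its interior. This proves the claim.

At most one vertex $v$ has $\dist(y,Y_v)<r_0/2$. If $u$ and $v$ both did, then $J_u+J_v$ would have odd-degree set $\{u,v\}$, and would contain a path from $u$ to $v$ shorter than $r_0$. Together with~\eqref{eq:X}, this gives
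\[
Z_y\le\frac\eps{20}+\Bigl(\frac12+\frac\eps{10}\Bigr)+2|X|\,e^{-\eps\max\{r_0,\,|X|-1\}/2}.
\]
The function $xe^{-\eps x/2}$ decreases for $x\ge2/\eps$. So the last term is at most
\[
2(r_0+1)e^{-\eps r_0/2}\le\frac{64}{\eps^2}\Bigl(\frac\eps{10}\Bigr)^4\le\frac\eps{20}.\qedhere
\]
\end{proof}

We next add validation data. Give each candidate a \emph{rank} in $\{1,\dots,H\}$. A \emph{marking} is a vector $f\in\{0,1\}^\Omega$, and $o$ is \emph{marked} if $f_o=1$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $G$ be admissible over a ranked set $\Omega$ with $|\Omega|\ge2$. Let $r,n_1$ be as above, and put $b=\lceil C_0\log_2|\Omega|\rceil$ and $w=\lfloor\tau\rfloor+1$. There is a task with $n=n_1+2bHw|\Omega|$ and memory $O(r\log n_1+b\log(2Hw))$ for which the following holds.

Every $(c\eps,\delta)$-DP $(\beta,\gamma,\tau)$-booster with $p$ passes and memory $S$ yields distributions $P_{v,f}$ on $\Omega\cup\{\bot\}$, indexed by vertices and markings, with these properties:
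\begin{description}
\item[Privacy:] $P_{u,f}(B)\le e^{c\eps\ell(uv)}\bigl(P_{v,f}(B)+\ell(uv)\delta\bigr)$ for every edge $uv$, marking $f$ and event $B$.
\item[Utility:] Let $B$ be the set of marked candidates of rank at least $i$, where $i\ge1$. If $\mu_v(B)\ge\beta$, then $P_{v,f}(B)\ge1-\gamma$.
\item[Queries:] For each $v$, there is a randomized decision tree making at most $4C_0pS$ queries whose output on every $f$ is within total variation distance $\frac1{10}$ of $P_{v,f}$.
\end{description}
If $H=1$, a booster for the public target $w$ suffices.
\end{lemma}
\begin{proof}
Use the trainer of Lemma~\ref{lem:embed}. An \emph{encoding} of $f$ is formed from vectors $\xi_o,\xi'_o\in\F_2^b$ with $\langle\xi_o,\xi'_o\rangle=f_o$. It lists all the $\xi_o$ and then all the $\xi'_o$, with each bit repeated $Hw$ times.

For an arbitrary string $z$ of this length, let $e_o(z)$ be the least number of changes that make the positions belonging to $o$ encode a pair with inner product one. Set
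\[
Q(z,o)=\max\{0,\ w\cdot\rank(o)-e_o(z)\}.
\]
This has sensitivity one. It is determined by the number of ones in each of the $2b$ blocks belonging to $o$, which gives the memory bound. If $z$ encodes $f$, then $Q(z,o)=w\cdot\rank(o)\cdot f_o$.

Let $P_{v,f}$ be the booster's output distribution when $y$ is uniform in $Y_v$ and $z$ is an independent uniform encoding of $f$. For Privacy, couple the training strings by the translation of Lemma~\ref{lem:embed} and apply~\eqref{eq:group}. For Utility, the trainer reaches quality $iw$ with probability at least $\beta$. The booster therefore reaches quality $iw-\tau>(i-1)w$ with probability at least $1-\gamma$, and any such output lies in $B$.

For Queries, fix $y$ and the booster's coins. Two parties holding the two halves of $z$ can simulate the booster by passing its memory back and forth, and can then announce its output. This takes at most $2pS+b$ bits. Apply Proposition~\ref{prop:sim}, and average the resulting trees over $y$ and the coins.
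\end{proof}

\subsection{Chains of subspaces}

Fix $D\ge1$, and put $k=\lceil\log_2\frac1\beta\rceil$ and $\eta=\eps/40$. Let
\[
W=\F_2^{\,D(D-1)+D+k},\qquad\Omega_D=\{1,\dots,D\}\times W,\qquad\rank(i,x)=i .
\]
A \emph{configuration} consists of one chain of affine subspaces
\[
F_{i,i}\subset F_{i,i+1}\subset\dots\subset F_{i,D}\subset W,\qquad\dim F_{i,j}=j(j-1),
\]
for each rank $i$. Its \emph{level $j$} is the tuple $(F_{i,j})_{i\le j}$. Its marking $f$ marks $(i,x)$ exactly when $x\in F_{i,D}$, so $f$ depends only on level $D$.

With the convention $F_{i,i-1}=\emptyset$, the marked candidates are partitioned into the classes
\[
B_j=\{(i,x):i\le j,\ x\in F_{i,j}\setminus F_{i,j-1}\},\qquad j=1,\dots,D .
\]

\begin{lemma}\label{lem:resample}
Choose a configuration uniformly, and condition on all levels except level $j$. Then any fixed candidate lies in $B_j$ with probability at most $4^{-j}$ if $j<D$, and at most $\beta2^{-D}$ if $j=D$.
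\end{lemma}
\begin{proof}
Consider $(i,x)$ with $i\le j$, and write $F_{i,D+1}=W$. Under the conditioning, $F_{i,j}$ is uniform among the affine subspaces of its dimension between $F_{i,j-1}$ and $F_{i,j+1}$. The affine bijections of $F_{i,j+1}$ that preserve $F_{i,j-1}$ act transitively on $F_{i,j+1}\setminus F_{i,j-1}$. Each point of this set therefore lies in $F_{i,j}$ with probability
\[
\frac{|F_{i,j}|-|F_{i,j-1}|}{|F_{i,j+1}|-|F_{i,j-1}|}\le\frac{|F_{i,j}|}{|F_{i,j+1}|}.
\]
The last ratio is $4^{-j}$ for $j<D$, and $2^{-D-k}$ for $j=D$. No other point gives a member of $B_j$.
\end{proof}

We now define a graph $G_D$. Each configuration gives a \emph{hub} $u$ and $D$ \emph{exits} $v_0,\dots,v_{D-1}$.
\begin{itemize}
\item The hub records levels $1,\dots,D-1$.
\item The exit $v_j$ records the number $j$ and the levels indexed by $(\{1,\dots,D-1\}\cup\{j+1\})\setminus\{j\}$.
\end{itemize}
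A vertex is identified with what it records, so many configurations share each vertex. For every configuration, join $u$ to each $v_j$ by an edge of length
\[
\Delta_j=\lceil j\ln2/\eps\rceil+r_0 .
\]

Let $U_{i,j}$ be the uniform distribution on $\{i\}\times F_{i,j}$, and $U_{i,*}$ the uniform distribution on $\{i\}\times W$. The measures
\[
\nu_j=\sum_{i\le j}2^{i-j}U_{i,j},\qquad\nu_*=\sum_{i\le D}2^{i-D}U_{i,*}
\]
each have mass at most $2$. Define
\begin{align*}
\mu_u&=\eta\Bigl(\nu_*+\beta\sum_{1\le l<D}2^{-l}\nu_l\Bigr),\\
\mu_{v_j}&=\eta\Bigl(\nu_*+\beta\sum_{1\le l<D,\ l\ne j}2^{-l}\nu_l+\beta\nu_{j+1}\Bigr)+\beta\,U_{j+1,j+1}.
\end{align*}
Each measure depends only on what its vertex records. Moving from $u$ to $v_j$ erases level $j$, and gives mass at least $\beta$ to marked candidates of rank $j+1$.

\begin{lemma}\label{lem:adm}
The graph $G_D$ is admissible.
\end{lemma}
\begin{proof}
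Each measure has mass at most $4\eta+\beta\le\frac12+\frac\eps{10}$. The nesting and the dimensions give
\[
\nu_j\le2\cdot4^j\nu_{j+1}\quad(1\le j<D),\qquad\quad\beta\nu_D\le2^{D+1}\nu_* .
\]
Put $\nu_0=0$. The first inequality implies
\[
\mu_u\le\mu_{v_j}+\eta\beta2^{-j}\nu_j\le\mu_{v_j}+2^{j+1}\eta\beta\nu_{j+1}\le(1+2^{j+1})\mu_{v_j}.
\]
In the other direction, $\mu_u\ge\eta\beta2^{-j-2}\nu_{j+1}$. This follows from the definition if $j+1<D$, and from the second inequality if $j+1=D$. Since $U_{j+1,j+1}\le\nu_{j+1}$,
\[
\mu_{v_j}\le\mu_u+2\beta\nu_{j+1}\le(1+2^{j+3}/\eta)\mu_u .
\]
Both factors are at most $321\cdot2^j/\eps\le e^{\eps\Delta_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:transfer} to the disjoint union of $G_1,\dots,G_H$, over the disjoint union of $\Omega_1,\dots,\Omega_H$. Candidates and configurations have descriptions of $\poly(H,k)$ bits. This gives the bounds on the task's memory and on $\log n$.

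Suppose that $D$ satisfies~\eqref{eq:cond} and that $pS<2^D/(13C_0\beta)$. The number $q\le4C_0pS$ of queries in Lemma~\ref{lem:transfer} then satisfies $q+1\le0.4\cdot2^D/\beta$. Choose a uniform configuration for $G_D$, with hub $u$, exits $v_j$ and marking $f$. Candidates outside $\Omega_D$ are unmarked. Let $B_0$ consist of $\bot$ and all unmarked candidates. Then $B_0,\dots,B_D$ partition the possible outputs. All expectations below are over the configuration.

\emph{The last class is hard to find.} Condition on $u$. This determines the marking $f_0$ that marks just $B_1\cup\dots\cup B_{D-1}$, and $f$ differs from $f_0$ exactly on $B_D$. Fix the coins of the decision tree for $u$, and run it on $f_0$. It queries or outputs at most $q+1$ candidates, none of which depends on level $D$. By Lemma~\ref{lem:resample}, the probability that one of them lies in $B_D$ is at most $(q+1)\beta2^{-D}\le0.4$. If none does, then the run on $f$ is the same, and its output lies outside $B_D$. Adding the simulation error gives
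\begin{equation}\label{eq:last}
\E\,P_{u,f}(B_D)\le\tfrac12 .
\end{equation}

\emph{Every other class is rare at its exit.} Let $0\le j<D$. The support of $U_{j+1,j+1}$ is marked. By Utility, $P_{v_j,f}$ gives probability at most $\gamma$ to the union of $B_0$ and the candidates of rank at most $j$. We claim that
\begin{equation}\label{eq:exit}
\E\,P_{v_j,f}(B_j)\le\gamma4^{-j}.
\end{equation}
For $j=0$ this is immediate. For $j\ge1$, condition on all levels except level $j$. This fixes $v_j$ and $f$, and hence fixes the distribution $P_{v_j,f}$. Only candidates of rank at most $j$ can lie in $B_j$, and by Lemma~\ref{lem:resample} each does so with probability at most $4^{-j}$. This proves~\eqref{eq:exit}.

\emph{Returning to the hub.} For $j<D$ we have $e^{c\eps\Delta_j}\le\Lambda2^{cj}$ and $\Delta_j\le D(r_0+1)$. Apply Privacy to the edge $uv_j$ and the event $B_j$ in each configuration, and take expectations. With~\eqref{eq:last}, \eqref{eq:exit} and~\eqref{eq:cond}, we obtain
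\[
\frac12\le\sum_{j=0}^{D-1}\E\,P_{u,f}(B_j)
\le\Lambda\sum_{j=0}^{D-1}2^{cj}\bigl(\gamma4^{-j}+\Delta_j\delta\bigr)
\le\Lambda(r_0+1)\kappa=\frac13 .
\]
This is a contradiction.
\end{proof}

\begin{remark}
Memory entered the proof only through the Queries property. Consider instead a booster with unlimited memory and free access to $y$, which reads the validation positions of at most $q$ candidates. A decision tree simulates it exactly with $q$ queries, by sampling each pair $(\xi_o,\xi'_o)$ when it is first read. Under~\eqref{eq:cond}, the same proof gives $q+1>0.4\cdot2^D/\beta$, without Proposition~\ref{prop:sim}. So the bound also applies to the number of models that must be validated when training is free.
\end{remark}

\subsection{Public targets}

The lower bounds of~\cite{Tal24} hold even for a public target. Lemma~\ref{lem:transfer} turns the group privacy argument of that paper into a memory bound for this case.

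\begin{theorem}\label{thm:public}
For all $\eps,\beta,\tau$ as above and every integer $D\ge1$, there are a task and a target $m$ with the following properties. The task has memory $\poly(D,\frac1\eps,\log\frac1\beta,\log(\tau+2))$, and $n\le(2^D/\beta)(\tau+1)\poly(D,\frac1\eps,\log\frac1\beta)$. If $c\ge1$ and
\[
\bigl(\gamma+(D+1)\delta\bigr)2^{cD}\le\kappa,
\]
then every $(c\eps,\delta)$-DP $(\beta,\gamma,\tau)$-booster for the public target $m$, with $p$ passes and memory $S$, has $pS\ge2^D/(50C_0\beta)$.
\end{theorem}

For fixed $\eps$ and $c$, $\delta=0$ and small $\gamma$, the largest allowed $D$ gives $pS=\Omega(\beta^{-1}\gamma^{-1/c})$.

\begin{proof}
Let $K=\lfloor\frac1{2\beta}\rfloor\ge\frac1{4\beta}$ and $\Omega=\{1,\dots,2^D\}\times\{1,\dots,K\}$, with every rank equal to one. Let $U$ be uniform on $\Omega$, and let $U_a$ be uniform on $\{a\}\times\{1,\dots,K\}$. Take a star with center $u$, leaves $v_a$, edges of length $\Delta_D$, and measures
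\[
\mu_u=\eta U,\qquad\mu_{v_a}=\eta U+\tfrac12U_a .
\]
It is admissible, since $\mu_u\le\mu_{v_a}\le(21\cdot2^D/\eps)\mu_u$. Apply Lemma~\ref{lem:transfer} with $H=1$ and $m=w$.

Mark a single uniformly random candidate $(a,x)$, and let $B$ be the set of all other outputs. Since $\mu_{v_a}(a,x)\ge\beta$, we have $P_{v_a,f}(B)\le\gamma$. If $pS<2^D/(50C_0\beta)$, then the tree for $u$ makes $q$ queries with $q+1\le0.4|\Omega|$. Comparing with its run on the empty marking, as before, gives $\E\,P_{u,f}(B)\ge\frac12$. But Privacy gives $P_{u,f}(B)\le\Lambda2^{cD}(\gamma+\Delta_D\delta)\le\frac13$.
\end{proof}

\section{Matching Upper Bounds}

The algorithms in this section are versions of those in~\cite{LT19,PS22,CLNSS23}. For $c>2$ we use the random dropping scheme of~\cite{CLNSS23}. For $c=2$ we use a bounded form of the logarithmic distribution of~\cite{PS22}. We include the analysis because we need worst-case memory and a guarantee on true quality.

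\begin{theorem}\label{thm:upper}
Consider any task with memory $s$, and let $\beta,\gamma\in(0,\frac12]$. Let
\[
T=\begin{cases}
O_c(\beta^{-1}\gamma^{-1/(c-2)})&\text{if $c>2$},\\
\lceil(2/\beta)^{2/\gamma}\rceil&\text{if $c=2$},\\
O_c(\beta^{-1}\gamma^{-1/c})&\text{if $c\ge2$ and the target is public}.
\end{cases}
\]
In each case, for every $p\ge1$, there is an algorithm with these properties:
\begin{description}
\item[Privacy:] It is $c\eps$-DP.
\item[Utility:] It is a $(\beta,\gamma,\tau)$-booster with $\tau=\eps^{-1}\ln(2T/\gamma)$, for the public target in the last case.
\item[Memory:] It makes $p$ passes with memory $O(s\lceil T/p\rceil+\log T)$.
\end{description}
\end{theorem}
\begin{proof}
A \emph{run} draws $o\sim\M(y)$ and gives it the score $Q(z,o)+\zeta$, clamped to $[0,2^s]$. Here $\zeta$ is an integer with $\Pr[\zeta=t]\propto e^{-\eps|t|}$. Training and validation read disjoint bits, so a run is $\eps$-DP. Each algorithm draws a number $N\le T$ of independent runs, and performs up to $\lceil T/p\rceil$ of them in each pass. It keeps a counter and one result between passes. This gives the memory bound.

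For $a>0$, let $\mathcal N_a$ be the law of $\mathrm{Bin}(T,\theta)$, where $\theta$ has density $ax^{a-1}$ on $(0,1)$. Define
\[
\psi_{a,t}(q)=\int_0^1x^{a-1}(1-xq)^t\,dx=q^{-a}\int_0^qx^{a-1}(1-x)^t\,dx .
\]
This is nonincreasing in $q$, while $q^a\psi_{a,t}(q)$ is nondecreasing. So changing $q$ by a factor of at most $e^\eps$ changes $\psi_{a,t}(q)$ by a factor of at most $e^{a\eps}$.

\emph{Unknown target.} Output the candidate of the earliest run with the highest score, or $\bot$ if $N=0$. For the analysis we may instead break ties by independent uniform labels, which gives the same output law. For a given labeled outcome, let $q$ be the probability that one run beats it.

If $c>2$, take $N\sim\mathcal N_{c-2}$. The density of the best outcome is that of one run multiplied by $(c-2)T\,\psi_{c-1,T-1}(q)$. If $c=2$, take $\Pr[N=i]\propto1/i$ on $\{1,\dots,T\}$. The multiplier is then proportional to $\psi_{1,T-1}(q)$. In both cases, between neighboring datasets, the density of one run changes by a factor of at most $e^\eps$ and the multiplier by a factor of at most $e^{(c-1)\eps}$. The event $N=0$ does not depend on the data.

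\emph{Public target.} Take $N\sim\mathcal N_c$. Output the candidate of the first run with score at least $m$, or $\bot$ if there is none. Let $q$ be the probability that one run qualifies. No run qualifies with probability $h(q)=c\,\psi_{c,T}(q)$, which changes by a factor of at most $e^{c\eps}$. Each qualifying outcome has its one-run probability multiplied by $(1-h(q))/q$. The function $1-h$ is nondecreasing, concave and zero at zero, so this multiplier changes by a factor of at most $e^\eps$. The privacy cost is therefore $\max\{c,2\}\eps$.

\emph{Utility.} We may assume that $m>0$. If the trainer reaches quality $m$ with probability at least $\beta$, then a run has score at least $m$ with probability at least $\beta/2$. Under $\mathcal N_a$, the probability that no run does is at most
\[
\int_0^1ax^{a-1}e^{-x\beta T/2}\,dx\le\Gamma(1+a)(\beta T/2)^{-a}.
\]
Under the law proportional to $1/i$, it is at most $\ln(2/\beta)/\ln T$. Our choices of $T$ make these at most $\gamma/2$. The probability that some run has $\zeta>\tau$ is at most $Te^{-\eps\tau}=\gamma/2$. Outside these two events, the output has quality at least $m-\tau$.
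\end{proof}

Theorem~\ref{thm:upper}, Corollary~\ref{cor:regimes} and Theorem~\ref{thm:public} together give Table~\ref{tab:results}. In its last row, the task has memory $\poly(H)$ and every booster needs $\Omega(2^H)$, with all other parameters fixed.

\section{Conclusions}

The polynomial cost of private repetition is not an artifact of oracle access. There are tasks on which every algorithm pays it in passes times memory. On those tasks, for fixed $\eps\le1$ and $c>2$, random stopping is optimal up to polylogarithmic factors. A better memory bound must therefore rest on an assumption about the task.

It is open whether the same trade-off holds for streams in random order, and whether a standard streaming problem exhibits it. It is also open whether the exponent $1/(c-2)$ can be attained on streams of length polynomial in $1/\gamma$. Finally, our bound for unknown targets reaches this exponent only for $\delta$ below roughly $\gamma^{c/(c-2)}$, and we do not know the right exponent for larger $\delta$.

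\end{document}
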